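# A Sharp Trade-Off between Charge-State and Crossover Accuracy for Adaptive Observers with Scalar Leakage in Self-Discharging Redox Flow Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the worst-case accuracy attainable by the adaptive observer of Ascencio, Smith, Monroe and Howey during one self-discharge at constant flow rate. As in their implementation, the basis functions depend on the estimated cell state of charge, and the leakage (e-modification) rate is scalar. Let $\bar w$ bound the measurement noise, and let $\delta_x$ and $\delta_f$, with $\bar w\le\delta_x\le\delta_f$, bound the errors in charge state and crossover flux. It is proved that $\delta_x\delta_f^2\ge c\,\bar w^2$ for every basis, gain, leakage rate and initialization. This holds even when the crossover law is one of two known smooth functions that agree early in the discharge. For twice continuously differentiable laws, small noise and an initial state known to within the noise, a constant plus narrow Gaussian basis functions attains the whole trade-off curve up to constant factors. The joint error therefore saturates at order $\bar w^{2/3}$, whereas a linear estimator achieves $\bar w^{r/(r+1)}$ for laws with $r$ bounded derivatives. A weaker bound is proved for non-scalar leakage, for which an example shows that the two-law bound can fail.

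## I. Introduction

Crossover through the separator causes self-discharge in redox flow batteries, and during operation it must be inferred from the voltage. For disproportionation redox flow batteries (DRFBs), Ascencio et al. [1] expand the unknown crossover law in basis functions and estimate its coefficients together with the state of charge. Their observer belongs to a widely used family, which combines a universal approximator with a Lyapunov-based gradient law and e-modification [3], [4]. Its errors are shown in [1] to be ultimately bounded. A subsequent design replaces the expansion by a chain of integrators and obtains exponential ultimate bounds [2].

Such guarantees are upper bounds. They leave open how much can be gained from a richer basis or better tuning. The dependence of adaptive performance on the size of the approximator has been studied for integral control costs [5]. Lower bounds under bounded noise are available for signal differentiation, where a signal with $r+1$ bounded derivatives can be differentiated with an error of order $\bar w^{r/(r+1)}$ and no better [6]–[8]. These bounds apply to all estimators, so they cannot reveal a loss caused by the adaptive structure.

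Gradient adaptation is known to be passive [9]. In numerical analysis, positive realness limits A-stable linear multistep methods to order two [10]. This suggests an analogous barrier for adaptive observers. A transfer-function argument is not available, however, because the observer is nonlinear and its basis functions are arbitrary.

This paper establishes the barrier by using a feature of self-discharge: the state of charge sweeps an interval once, monotonically. With the *estimated* state of charge as the independent variable, different experiments share the same regressor, and the Cauchy–Schwarz inequality can be applied to their parameter trajectories. For scalar leakage and $\bar w\le\delta_x\le\delta_f$, this gives

$$\delta_x\,\delta_f^2\ge c\,\bar w^2$$

(Theorem 1), and an explicit basis attains the bound (Theorem 2). No basis-independent bound of this kind appears to have been given before. For laws with $r\ge2$ bounded derivatives, a known initial state and $\bar w\to0$, the resulting orders are as follows.

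| | Best adaptive observer with scalar leakage | Linear estimator |
|---|---|---|
| Larger of the two errors | $\bar w^{2/3}$ | $\bar w^{r/(r+1)}$ |
| Flux error when the charge-state error is $O(\bar w)$ | $\bar w^{1/2}$ | $\bar w^{r/(r+1)}$ |

### A. Notation

The Euclidean norm is $\|\cdot\|$. Dots denote time derivatives, and differential relations hold almost everywhere. The letters $c$ and $C$ denote positive constants that may change from line to line, and $O(z)$ is a quantity bounded by $C|z|$. Constants may depend on the data $\mu,q,M,r,s_0,t_0,T$ introduced below. Any further dependence is stated.

## II. Model and Observer

### A. Self-Discharge Model

Let $x=[SOC,\ SOC_{\rm cell}]^\top$. At zero current and constant flow rate $Q>0$, the model of [1] is

$$\dot x_1=-\mu f(x_2),\qquad \dot x_2=q(x_1-x_2)-f(x_2),\qquad y=x_2+w. \tag{1}$$

Here $\mu=\epsilon V_{\rm cell}/V_{\rm res}\in(0,1)$ is the volume ratio and $q=Q/(\epsilon V_{\rm cell})$. The function $f=\beta Q_x$ is the crossover flux scaled by $\beta=1/(\epsilon c_0V_{\rm cell})$. The experiment starts from $x_1(0)=x_2(0)=s_0$ and ends at time $T$.

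**Condition 1.** The noise is measurable and satisfies $|w(t)|\le\bar w$, where $\bar w>0$. Such a noise is called *admissible*.

**Condition 2.** For some integer $r\ge1$ and $M>1$, the law belongs to

$$\mathcal F_r=\{f\in C^r(\mathbb R):\ 1/M\le f\le M,\ \ |f^{(j)}|\le M \text{ for } 1\le j\le r\}.$$

Only the values of $f$ on the swept interval matter. In particular, the linear law fitted in [1] agrees there with a member of $\mathcal F_r$ when $M$ is large enough.

**Property 1.** The speed $v=-\dot x_2$ satisfies $v_0\le v\le M$ and $|\dot v|\le C$, where $v_0=\mu q/(M(q+M))<1/M$.

*Proof.* The difference $x_1-x_2$ starts at zero and has derivative $(1-\mu)f-q(x_1-x_2)$. It is therefore nonnegative, so $v\le f\le M$. The other claims follow from $v(0)=f(s_0)>v_0$ and $\dot v=\mu qf-(q+f')v$. ∎

### B. Adaptive Observer

With $\tilde y=y-\hat x_2$, the observers considered are

$$\begin{aligned}
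\dot{\hat x}_1&=-\mu\hat d+\ell_1\tilde y, &\qquad \hat d&=\psi(\hat x_2)^\top\theta,\\
\dot{\hat x}_2&=q(\hat x_1-\hat x_2)-\hat d+\ell_2\tilde y, &\qquad \dot\theta&=-\psi(\hat x_2)\tilde y-|\tilde y|K\theta,
\end{aligned}\tag{2}$$

where $\hat d$ is the estimate of the present flux.

**Condition 3.** The basis $\psi:\mathbb R\to\mathbb R^m$ is bounded and Lipschitz, $K=K^\top\succeq0$, $\ell_1>0$ and $\ell_2>-q$.

No limit is placed on $m$, on the bound or Lipschitz constant of $\psi$, or on the size of the gains and initial conditions. Solutions exist uniquely on $[0,T]$. The leakage is called *scalar* if $K=\kappa I_m$ with $\kappa\ge0$.

The observer of [1], with basis $\Psi$ depending on $SOC_{\rm cell}$, has this form. Its matrix inequality makes the linear error dynamics Hurwitz, which is the stated condition on $L=[\ell_1,\ell_2]^\top$. Its matrix equality forces $F<0$ in the adaptation law

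$$\dot{\hat\theta}=\Lambda^{-1}\big(\Psi^\top F\tilde y-\tfrac{\sigma}{2}|\tilde y|\hat\theta\big).$$

The substitution

$$\theta=(\beta/|F|)^{1/2}\Lambda^{1/2}\hat\theta,\qquad \psi=(\beta|F|)^{1/2}\Lambda^{-1/2}\Psi^\top,\qquad K=\tfrac\sigma2\Lambda^{-1}$$

then gives (2). Scalar leakage thus covers every $\sigma\ge0$ when $\Lambda$ is a multiple of the identity, as implemented in [1], and every $\Lambda$ when $\sigma=0$.

### C. Observer Estimation Error

Put $e=\hat x-x$ and $\Delta=\hat d-f(x_2)$. Then $\tilde y=w-e_2$ and

$$\dot e_1=-\mu\Delta+\ell_1\tilde y,\qquad \dot e_2=q(e_1-e_2)-\Delta+\ell_2\tilde y. \tag{3}$$

A solution of (1)–(2) with admissible noise is called a *run*. Fix a settling time $t_0\in(0,T)$. An estimator has *accuracy* $(\delta_x,\delta_f)$ on a set of laws if

$$|e_1|\le\delta_x,\qquad |e_2|\le\delta_x,\qquad |\Delta|\le\delta_f\qquad\text{on }[t_0,T]$$

for every law in the set and every admissible noise. These bounds can always be enlarged so that $\bar w\le\delta_x\le\delta_f$.

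Two laws $f_A,f_B\in\mathcal F_1$ form a *branching pair* if:

- their trajectories coincide on $[0,t_1]$ for some $t_1\in(t_0,T)$; and
- $f_B(s_*)>f_A(s_*)$ at a value $s_*$ that $x_2$ takes during $(t_1,T)$ under each law.

An example is the linear law together with the same law plus a smooth bump located later in the discharge. Every $\mathcal F_r$ contains a branching pair, such as the constant $1$ and a small bump added to it.

## III. Lower Bound on the Estimation Error

Throughout this section, a branching pair is fixed and an observer (2) has accuracy $(\delta_x,\delta_f)$ on it, with $\bar w\le\delta_x\le\delta_f$. Write $\delta=\delta_f$. For a small number $\gamma>0$, define

$$U=\bar w+\min\Big\{\delta_x,\frac{\delta}{1+|\ell_2|}\Big\},\quad h=\frac{\gamma\bar w}{\delta},\quad g=\max\{1,\ell_2h,\ell_1h^2\},\quad p=\frac{\delta h}{g}. \tag{4}$$

Constants may now depend on the pair, but not on the observer or on $\bar w,\delta_x,\delta,\gamma$. The number $\gamma$ is fixed small enough in terms of these constants.

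The aim is to bound $U\delta^2/\bar w^2$ from below, so it suffices to examine the case

$$U\delta^2\le\gamma^3\bar w^2. \tag{5}$$

Since $\bar w\le U$ and $\bar w\le\delta$, this gives

$$h\le\gamma,\qquad U\le\gamma h^2,\qquad \delta^2\le\gamma^3\bar w,\qquad \delta\le\gamma^3,\qquad |\ell_2|h\le g. \tag{6}$$

### A. Reference Runs

The first step selects a noise for which the output error is small, however large $L$ may be.

**Lemma 1.** Assume (5). Under each of $f_A$ and $f_B$ there is a run with $|w|\le\bar w/2$ such that

$$|\tilde y|\le CU/g,\qquad |\ell_2\tilde y|\le C\delta\qquad\text{on }[t_1,T].$$

The two runs coincide on $[0,t_1]$.

*Proof.* Generate the noise by the feedback $w=(1-1/g)\operatorname{sat}(e_2)$, where $\operatorname{sat}$ clips to $[-\bar w/2,\bar w/2]$. The two runs coincide up to $t_1$ because the plant trajectories do. In each run $\tilde y=-\lambda(t)e_2$, where $1/g\le\lambda\le1$, and $\lambda=1/g$ whenever $|e_2|\le\bar w/2$.

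Put $k=\max\{\ell_2,0\}/g$. From (3) and $\ell_2>-q$,

$$\tfrac{d}{dt}|e_2|\le C\delta-k|e_2|\qquad\text{on }[t_0,T]. \tag{7}$$

Hence $k|e_2|\le k\delta\exp(-k(t_1-t_0))+C\delta\le C\delta$ on $[t_1,T]$. If $g=1$, then $\tilde y=-e_2$ and $(1+|\ell_2|)|e_2|\le C\delta$. Together with $|e_2|\le\delta_x$, this proves the lemma in that case.

For $g>1$, the claim is that $|e_2(t)|\le C\delta h$ on $[t_1,T]$. If $g=\ell_2h$, then $k=1/h$ and this has just been shown. If $g=\ell_1h^2$, then (7) gives

$$|e_2|\ge e_*:=|e_2(t)|-C\delta h\qquad\text{on }[t-h,t]\subset[t_0,T].$$

When $e_*>0$, the sign of $e_2$ is constant on this interval. Since $\lambda\ell_1\ge h^{-2}$, integrating the first equation of (3) yields $e_*/h\le3\delta$. The claim follows.

Thus $|e_2|\le C\gamma\bar w\le\bar w/2$, so $\lambda=1/g$ and $|\tilde y|\le C\delta h/g$. Both bounds follow from $\delta h\le U$ and $|\ell_2|h\le g$. ∎

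Put $\xi=-\hat x_2$. On $[t_1,T]$, the reference runs satisfy $\dot\xi=v-\dot e_2=v+O(\delta)$. By Property 1, $\xi$ can therefore replace time. Let

$$\xi_1=\xi(t_1),\qquad \xi_*=-s_*,\qquad \xi_0=\xi_*-h,\qquad J=[\xi_1,\xi_*],\qquad W=[\xi_0,\xi_*].$$

For small $\gamma$, $W\subset J$ and $|J|\le C$, and both runs traverse $J$ before time $T-c$.

In the rest of this section, primes denote derivatives in $\xi$. With $u=-\tilde y/\dot\xi$ and $\varphi(\xi)=\psi(-\xi)$, the adaptation law becomes

$$\theta'=\varphi u-|u|K\theta,\qquad \hat d=\varphi^\top\theta. \tag{8}$$

The regressor $\varphi$ is the same for both laws. Denote the reference solutions by $(u_i,\theta_i)$, $i\in\{A,B\}$, and put $\bar f_i(\xi)=f_i(-\xi)$. On $J$,

$$|u_i|\le\nu:=C_0U/g,\qquad |\ell_2u_i|\le C\delta,\qquad |\varphi^\top\theta_i-\bar f_i|\le C\delta, \tag{9}$$

where the constant $C_0\ge1$ is now fixed. In particular, $p\le\nu\le C\delta$.

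### B. Perturbed Runs

On the short window $W$, the noise can impose any small change of the input $u$.

**Lemma 2.** Assume (5). Let $i\in\{A,B\}$, and let $u$ be measurable with $|u-u_i|\le2p$ on $W$. Then the solution of (8) with $\theta(\xi_0)=\theta_i(\xi_0)$ satisfies $|\varphi^\top\theta-\bar f_i|\le C\delta$ on $W$.

*Proof.* Follow reference run $i$ until the time $\tau$ at which it reaches $\xi_0$. From there, set $\hat x_2=-\xi$ and $\hat d=\varphi^\top\theta$, and continue $t$ and $\hat x_1$ by

$$t'=\frac{1-\ell_2u}{\hat d-q(\hat x_1-\hat x_2)},\qquad \hat x_1'=-\mu\hat d\,t'-\ell_1u.$$

While $t'>0$, these functions solve (2) with $\tilde y=-u\dot\xi$, that is, with the noise $w=e_2+\tilde y$.

Consider the maximal initial part of $W$ on which the solution exists with $t<T$ and $|e_1|,|e_2|,|\Delta|<2\delta$. There the denominator above is $v+O(\delta)$, and $|\ell_2u|\le C\delta$ by (6) and (9). Consequently,

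$$\dot\xi=v+O(\delta),\qquad |\dot e_2|\le C\delta,\qquad 0\le t-\tau\le Ch.$$

Compare this solution with the reference run at the same $\xi$. Their values of $e_2$ differ by at most $C\delta h$, since both are that close to $e_2(\tau)$. The values of $x_2$, and hence the times, differ by at most $C\delta h$ as well. By Property 1, the values of $\dot\xi$ differ by at most $C\delta$. The values of $\tilde y=-u\dot\xi$ therefore differ by at most $C(p+\nu\delta)$. Using (6),

$$|w|\le\frac{\bar w}{2}+C(\delta h+p+\delta^2)\le\frac{\bar w}{2}+C\gamma\bar w\le\bar w.$$

Extended by zero, this noise is admissible. By uniqueness, the constructed solution is part of a run, so its errors are at most $\delta$. Moreover, $t$ stays away from $T$. The solution therefore continues through all of $W$, where $|\hat d-f_i(\hat x_2)|\le\delta+M\delta$. ∎

The next lemma contains the obstruction. If a change of law is learned from a small input, the corresponding parameter displacement is small. A pulse in the input produces a second displacement whose inner product with the first is bounded below. The second displacement must then be large, and by passivity it appears in the output.

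**Lemma 3.** Let $0<p\le\nu$ and $h\le1$. Suppose that three solutions of (8), with outputs $d_j=\varphi^\top\theta_j$, satisfy the following:

1. $\theta_A,\theta_B$ are defined on $J$ and agree at $\xi_1$, with $|u_A|,|u_B|\le\nu$ and $\|K\theta_A\|,\|K\theta_B\|\le R$.
2. $\theta_P$ is defined on $W$, has input $u_A+p$, and agrees with $\theta_A$ at $\xi_0$.
3. $|d_B-d_A|\le C_1$ on $J$, while $d_B-d_A\ge c_1>0$ and $|d_P-d_A|\le\eta$ on $W$.

Then

$$S^2:=\nu\Big(\frac{\eta}{ph}+R^2\Big)\ge c,$$

where $c$ depends only on $c_1$, $C_1$ and an upper bound for $|J|$.

*Proof.* It may be assumed that $S\le1$. The differences $a=\theta_B-\theta_A$ and $b=\theta_P-\theta_A$ obey

$$a'=\varphi(u_B-u_A)+r_a,\qquad b'=\varphi p-|u_A+p|Kb+r_b,$$

with $\|r_a\|\le2\nu R$ and $\|r_b\|\le pR$. Since $K\succeq0$ and $\|Ka\|\le2R$,

$$\begin{aligned}
(\|a\|^2)'&\le4C_1\nu+4\nu R\|a\| &&\text{on }J,\\
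(\|b\|^2)'&\le2\eta p+2pR\|b\| &&\text{on }W,\\
(a^\top b)'&\ge c_1p-2\eta\nu-pR\|a\|-6\nu R\|b\| &&\text{on }W.
\end{aligned}$$

Let $\bar a$ and $\bar b$ be the suprema of $\|a\|$ and $\|b\|$. Integrating the first two inequalities and using $R\sqrt\nu\le S\le1$ gives

$$\bar a\le C\sqrt\nu,\qquad \bar b\le\sqrt{2\eta ph}+2phR\le CphS/\sqrt\nu.$$

Integrate the third inequality over $W$, apply $a^\top b\le\bar a\bar b$, and divide by $ph$. The result is

$$c_1\le\frac{\bar a\bar b}{ph}+\frac{2\eta\nu}{p}+R\bar a+\frac{6\nu R\bar b}{p}\le CS+ChS^2\le CS.\qquad∎$$

### C. Trade-Off between the Two Errors

**Theorem 1.** For each branching pair there is $c>0$ with the following property. Let an observer (2) satisfy Condition 3 and have accuracy $(\delta_x,\delta_f)$ on the pair, with $\bar w\le\delta_x\le\delta_f$. Let $U$ be given by (4).

**(a)** If the leakage is scalar, then $U\delta_f^2\ge c\,\bar w^2$. In particular,

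$$\delta_x\delta_f^2\ge c\,\bar w^2,\qquad \delta_f\ge c\min\big\{\bar w^{1/2},\ (1+|\ell_2|)^{1/3}\bar w^{2/3}\big\}. \tag{10}$$

**(b)** For arbitrary $K$, if $\|K\theta\|\le R$ on $[t_0,T]$ in all runs under the two laws, then $U(\delta_f^2+R^2\bar w^2)\ge c\,\bar w^2$.

*Proof.* If (5) fails, both bounds on $U$ hold with $c=\gamma^3$. Assume (5), and put $c_1=(f_B(s_*)-f_A(s_*))/2$.

*Part (b).* Apply Lemma 2 with $i=A$ and $u=u_A+p$. By (9), Lemma 3 applies with $\eta=C\delta$ and gives

$$c\le\nu\Big(\frac{C\delta}{ph}+R^2\Big)\le CU(h^{-2}+R^2).$$

Substituting $h=\gamma\bar w/\delta$ proves (b). It also proves (a) when $\kappa=0$.

*Part (a), step 1: removing the leakage.* Let $\kappa>0$, and define on $J$

$$\rho_i(\xi)=\exp\Big(\kappa\int_{\xi_0}^{\xi}|u_i|\Big).$$

Then $(\rho_i\theta_i)'=\varphi\rho_iu_i$. Put $h_0=\min\{h,1/(\kappa\nu)\}$ and $W_0=[\xi_0,\xi_0+h_0]$. For a measurable function $z$ with $|z|\le p$, define on $W_0$

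$$\rho=1+\kappa\int_{\xi_0}^{\xi}|\rho_iu_i+z|,\qquad u=\frac{\rho_iu_i+z}{\rho},$$

and set $u=u_i$ on the rest of $W$. On $W_0$ one has $|\rho-\rho_i|\le\kappa ph_0\le1$. Hence $1\le\rho\le4$ and

$$|u-u_i|\le p+\nu\kappa ph_0\le2p.$$

Lemma 2 therefore applies to the corresponding solution $\theta$. Since $\rho'=\kappa\rho|u|$, it follows that $\rho\theta-\rho_i\theta_i=\int_{\xi_0}^{\xi}\varphi z$. Multiplication by $\varphi^\top$ gives

$$\varphi(\xi)^\top\int_{\xi_0}^{\xi}\varphi z=(\rho-\rho_i)\bar f_i+O(\delta)\qquad\text{on }W_0. \tag{11}$$

*Step 2: bounding the leakage rate.* The left side of (11) does not depend on $i$. Use $z=p\operatorname{sgn}u_B$, with $\operatorname{sgn}0=1$, for both laws, and evaluate at $\xi_0+h_0$. The factor $\rho-\rho_i$ equals $\kappa ph_0$ for $i=B$ and is at most $\kappa ph_0$ for $i=A$. Since $\bar f_A>0$ and $\bar f_B-\bar f_A\ge c_1$ on $W$, subtraction gives

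$$\kappa ph_0\le C\delta. \tag{12}$$

Multiplying by $\nu/p$ and using (6),

$$\min\{\kappa\nu h,1\}\le CU/h\le C\gamma h.$$

For small $\gamma$, this forces $h_0=h$ and $\kappa\nu\le C\gamma$. Thus $\rho_i=1+O(\gamma)$ on all of $J$.

*Step 3: the contradiction.* Now take $i=A$ and $z\equiv p$ in step 1. The functions

$$\rho_A\theta_A,\qquad \frac{\rho_A(\xi_1)}{\rho_B(\xi_1)}\,\rho_B\theta_B,\qquad \rho\theta$$

solve (8) with $K=0$. The first two agree at $\xi_1$, have inputs bounded by $2\nu$, and have outputs within $C\gamma$ of $\bar f_A$ and $\bar f_B$. The third agrees with the first at $\xi_0$, and its input is larger by $p$. By (11) and (12), its output differs from that of the first by at most $C\delta$.

Lemma 3, with $R=0$ and $2\nu$ in place of $\nu$, yields $c\le CU/h^2\le C\gamma$. This is false for small $\gamma$, so (5) cannot hold.

Finally, (10) follows from $U\le2\delta_x$ and $U\le\bar w+\delta_f/(1+|\ell_2|)$, after decreasing $c$. ∎

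**Remark 1.** The designer may know $\bar w$, $x(0)$ and both laws, and may include both laws in the basis. The loss is therefore not an approximation error. Since $\theta(0)$ is arbitrary, a calibration carried over from earlier cycles does not remove it either. The second inequality in (10) also shows that the order $\bar w^{2/3}$ requires $\ell_2$ to remain bounded as $\bar w\to0$.

## IV. An Observer Design Attaining the Bound

In this section and the next, $L$ is any fixed gain satisfying Condition 3, for instance one computed as in [1]. Constants may depend on $L$.

**Property 2.** If (3) holds and $|e_1(0)|,|e_2(0)|\le\bar w$, then

$$|e_1(t)|\le C\Big(|e_2(t)|+\int_0^t|e_2|+\bar w\Big).$$

*Proof.* The variable $\zeta=e_1-\mu e_2$ satisfies $\dot\zeta=-\mu q(\zeta-(1-\mu)e_2)+(\ell_1-\mu\ell_2)\tilde y$. Apply variation of constants. ∎

### A. Choice of Basis

A constant basis function supplies integral action. Narrow basis functions, each passed only once, together supply proportional action. In this way the gradient law imitates the proportional-integral adaptation of [9].

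For a large number $N$, put

$$\alpha=\frac{v_0}{12M^2},\qquad \omega=N^{-3},\qquad G(s)=\frac{2}{\omega\sqrt\pi}\exp\Big(-\frac{s^2}{\omega^2}\Big),$$

so that $\int_0^\infty G=1$. Take $\psi_0=N$ and

$$\psi_j(s)=\frac2\omega\sqrt{\frac{\alpha N\varsigma}{\pi}}\,\exp\Big(-\frac{2(s-z_j)^2}{\omega^2}\Big),\qquad j\ge1,$$

where the centres $z_j$ form a finite grid of spacing $\varsigma$. The kernel $k(s,\bar s)=\sum_{j\ge1}\psi_j(s)\psi_j(\bar s)$ is a Riemann sum for a Gaussian integral with value $\alpha NG(s-\bar s)$. Choose the grid wide and fine enough that

$$|k(s,\bar s)-\alpha NG(s-\bar s)|\le N^{-2}\qquad\text{for } s,\bar s\in[s_0-1-4MT,\ s_0+1]. \tag{13}$$

Initialize $\theta_0(0)=1/(MN)$ and $\theta_j(0)=0$ for $j\ge1$.

### B. Accuracy of the Design

**Theorem 2.** There are constants $C_2$ and $N_0$ such that the following holds whenever $N\ge N_0$, $\bar w\le N^{-2}$ and $|e_1(0)|,|e_2(0)|\le\bar w$. With $K=0$, the observer above has accuracy

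$$\delta_x=C_2N^{-2},\qquad \delta_f=C_2(N^{-2}+N\bar w)$$

on $\mathcal F_2$. The same is true with $K=\kappa I_m$ for all sufficiently small $\kappa>0$, depending on $N$.

*Proof.* Let $K=0$. Put $d=f(x_2)$, $\xi=-\hat x_2$ and

$$X=\begin{bmatrix}Ne_2\\ N\theta_0-d\end{bmatrix},\qquad a(t)=\alpha\int_0^tG(\xi(t)-\xi(\tau))\,d\tau.$$

By Property 1, $\dot d$ and $\ddot d$ are bounded uniformly over $\mathcal F_2$.

*Step 1: error dynamics.* The function $\dot\xi+\ell_2w$ is continuous. Consider the maximal initial time interval on which

$$\|X\|<M,\qquad v_0/2<\dot\xi+\ell_2w<3M. \tag{14}$$

These inequalities hold at $t=0$ for large $N$. On this interval, $v_0/3\le\dot\xi\le4M$ and $|\dot e_2|\le C$, and Property 2 gives $\|e\|\le C/N$. Changing variable in the definition of $a$ shows that

$$0\le a\le\frac1{4M^2},\qquad\text{and}\qquad a\ge a_0:=\frac{\alpha}{5M}\quad\text{for }t\ge N^{-2}.$$

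The Gaussians contribute $\int_0^tk(\hat x_2(t),\hat x_2(\tau))(e_2-w)(\tau)\,d\tau$ to $\hat d$. Replace $k$ using (13), and then replace $e_2(\tau)$ by $e_2(t)$, which costs $O(N\omega)$. This gives

$$\Delta=X_2+aX_1+O(N^{-2}+N\bar w). \tag{15}$$

From (2) and (3),

$$\dot X=N\Big(HX-\begin{bmatrix}0\\ \dot d/N\end{bmatrix}+\varrho\Big),\qquad H=\begin{bmatrix}-a&-1\\1&0\end{bmatrix}, \tag{16}$$

where $\|\varrho\|\le C(\|e\|+N^{-2}+N\bar w)\le C/N$.

*Step 2: stability.* Since $H+H^\top\preceq0$, equation (16) implies $\|X(t)\|\le\|X(0)\|+Ct$. For $a_0\le a\le1$, the positive definite function $V=\|X\|^2+a_0X_1X_2$ satisfies

$$\nabla V^\top HX=-2aX_1^2+a_0(X_1^2-aX_1X_2-X_2^2)\le-\tfrac{a_0}{2}\|X\|^2.$$

Thus $\dot X=NHX$ is uniformly exponentially stable with rate $cN$, and

$$\|X(t)\|\le C\exp(-cNt)+C/N. \tag{17}$$

Also, $\dot\xi=v+X_2+aX_1+O(1/N)$. For $t\le N^{-1/2}$, as $N\to\infty$,

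$$\|X\|\le f(s_0)-\frac1M+o(1),\qquad v=f(s_0)+o(1),\qquad a\|X\|\le\frac1{4M}.$$

Hence $3/(4M)-o(1)\le\dot\xi\le2M+o(1)$ for these times. For $t\ge N^{-1/2}$, inequality (17) gives $\|X\|\le C/N$ and $\dot\xi=v+O(1/N)$.

In both cases (14) holds with a fixed margin, so it holds on all of $[0,T]$. By (17), $\int_0^T|e_2|\le CN^{-2}$. Property 2 then gives $\|e\|\le CN^{-2}$ for $t\ge N^{-1/2}$, which is the state bound.

*Step 3: the flux error.* Let $t\ge t_0/2$. For $\tau\in[t-1/N,t]$, one has $\dot\xi(\tau)=v(t)+O(1/N)$, and earlier times contribute an exponentially small amount to $a(t)$. Therefore $a=\alpha/v+O(1/N)$. Define

$$Y=X-\frac{\dot d}{N}\begin{bmatrix}1\\-\alpha/v\end{bmatrix}.$$

The subtracted vector has derivative $O(1/N)$, so (16) becomes

$$\dot Y=N\big(HY+O(N^{-2}+N\bar w)\big).$$

Exponential stability gives $\|Y\|\le C(N^{-2}+N\bar w)$ on $[t_0,T]$. Since $X_2+aX_1=Y_2+aY_1+O(N^{-2})$, the flux bound follows from (15).

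For fixed $N$, Gronwall's inequality shows that the solutions depend continuously on $\kappa$, uniformly in $f$ and $w$. Doubling the constant proves the last assertion. ∎

**Corollary 1.** Let $r\ge2$ and let $x(0)$ be known. There are $c,C>0$ such that, for small $\bar w$ and $C\bar w\le\delta_x\le\delta_f$, accuracy $(\delta_x,\delta_f)$ on $\mathcal F_r$ is:

- attained by an observer (2) with scalar leakage if $\delta_x\delta_f^2\ge C\bar w^2$;
- attained by no such observer if $\delta_x\delta_f^2<c\,\bar w^2$.

*Proof.* The second statement is Theorem 1(a). For the first, take $N=\max\{N_0,(2C_2/\delta_x)^{1/2}\}$ in Theorem 2. For large $C$, the hypotheses give $\bar w\le N^{-2}$, $C_2N^{-2}\le\delta_x/2$ and $C_2N\bar w\le\delta_f/2$. ∎

The choices $N=\bar w^{-1/3}$ and $N=\bar w^{-1/2}$ give the two ends of the curve, with orders $(\bar w^{2/3},\bar w^{2/3})$ and $(\bar w,\bar w^{1/2})$.

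## V. Estimators outside the Scalar-Leakage Class

### A. A Linear Estimator

The trade-off is not imposed by the measurements. This follows from two standard tools: an unknown-input observer [11] and a difference formula. Set

$$\dot z=-\mu q\big(z-(1-\mu)y\big),\quad z(0)=(1-\mu)s_0,\qquad \hat x_1=z+\mu y,\qquad \hat x_2=y.$$

The quantity $x_1-\mu x_2$ obeys the same equation as $z$, with $x_2$ in place of $y$. The two therefore differ by at most $(1-\mu)\bar w$, and $|e_1|,|e_2|\le\bar w$.

Let $D_h$ be the backward differentiation formula of order $r$, with step $h=\bar w^{1/(r+1)}\le t_0/r$, and put $\hat d=q(\hat x_1-y)-D_hy$. On $\mathcal F_r$, the derivative $x_2^{(r+1)}$ is uniformly bounded, so $|\Delta|\le C(h^r+\bar w/h)$. This estimator has accuracy $(\bar w,\ C\bar w^{r/(r+1)})$. Its product $\delta_x\delta_f^2$ is $o(\bar w^2)$ for every $r\ge2$.

### B. Non-Scalar Leakage

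Unequal leakage rates can be combined to form a change detector. For this reason, the term containing $R$ cannot be omitted from Theorem 1(b).

**Proposition 1.** For each integer $n\ge5$ there is a branching pair with the following property. For every small $\bar w$, some observer (2) with diagonal $K\succ0$ has accuracy $(\delta,\delta)$ on the pair, where $\delta=C\bar w^{n/(n+2)}$ and $C$ depends on the pair. In particular, $\delta^3=o(\bar w^2)$.

*Proof.* Let $f_A\equiv1$, fix $t_1\in(t_0,T)$, and let $s_1=x_2(t_1)$ under this law. Choose $f_B=1+\phi\in\mathcal F_1$, where $\phi(s)$ is a small positive multiple of $\max\{s_1-s,0\}^n$ on $[s_0-MT,s_0]$. Take $\hat x(0)=x(0)$ and put $Z(t)=\int_0^t|\tilde y|$.

First consider the state equations of (2) with

$$\hat d=1+\phi(\hat x_2)\big(1-\chi(Z)\big). \tag{18}$$

Here $\chi$ is Lipschitz and nonincreasing, equals $1$ on $[0,C_3\bar w]$, and vanishes beyond $2C_3\bar w$.

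Under $f_A$, one has $\Delta=0$ and $\|e\|\le C\bar w$ as long as $Z\le C_3\bar w$. For a large enough $C_3$, this threshold is never reached.

Under $f_B$, one has $\Delta=-D+O(|e_2|)$, where $D=\phi(x_2)\chi(Z)\ge0$. Suppose that $D(t)>0$. Then $Z(t)\le2C_3\bar w$, so $\int_0^t\|e\|\le C\bar w$ by Property 2. Integrating the second equation of (3) twice gives

$$\int_0^t(t-\tau)D(\tau)\,d\tau\le C\bar w.$$

By Property 1, $\phi(x_2(\tau))$ is comparable to $(\tau-t_1)^n$ for $\tau\ge t_1$. Since $\chi(Z)$ is nonincreasing in time, it follows that $\chi(Z(t))(t-t_1)^{n+2}\le C\bar w$. As $\chi\le1$, this gives $D\le C\bar w^{n/(n+2)}$. Gronwall's inequality yields the same bound for $e$ and $\Delta$.

It remains to realize (18) approximately by (2). In these runs $Z$ is bounded by some $Z_0$. By the Weierstrass theorem, the right side of (18) can be approximated uniformly for $Z\in[0,Z_0+1]$ by

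$$\sum_{j=1}^m g_j(\hat x_2)\exp(-jZ),$$

where each $g_j$ is a linear combination of $1$ and $\phi$. Choose $K=\operatorname{diag}(1,\dots,m)$, $\psi_j=\eta g_j$ and $\theta_j(0)=1/\eta$. Then

$$|\eta\theta_j-\exp(-jZ)|\le\eta^2Z\sup|g_j|.$$

For a close enough approximation and small $\eta$, the output $\psi^\top\theta$ is arbitrarily close to (18). With $\bar w$ fixed, Gronwall's inequality transfers the error bounds, uniformly in the noise. ∎

## VI. Concluding Remarks

For self-discharge at constant flow rate, the accuracy available to the adaptive observer of [1], with scalar leakage and a basis depending on the cell state of charge, has been determined up to constant factors. In the range $C\bar w\le\delta_x\le\delta_f$, the boundary is the curve on which $\delta_x\delta_f^2$ is comparable to $\bar w^2$. A basis with two length scales reaches this curve, and no basis or tuning passes it. Smoothness of the crossover law beyond two derivatives improves the order attained by a linear estimator, but not by these observers.

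The results are theoretical and concern worst-case noise. The constants and the number of Gaussians have not been optimized. Bases depending on both states are not covered. It also remains open whether non-scalar leakage can pass the curve on a whole class $\mathcal F_r$, rather than on a given pair of laws.
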